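\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{condition}{Condition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algo}{Algorithm}

\newcommand{\Real}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\CalL}{\mathcal L}
\newcommand{\BA}{\mathbf A}
\newcommand{\Bphi}{\boldsymbol\phi}

\title{Kernel Packets without the Backward Model:\\
A Short Proof and the Sharp Form of the Minimality Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A kernel packet (KP) is a locally supported linear combination of the
covariance functions of a Gaussian process. The main theorem of Ding, Tuo and
Zou states that, for a process driven by a linear stochastic differential
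equation, their algorithm returns a minimal KP system. We give a short proof
from one covariance formula and Rolle's theorem. The statement needs a
correction, because it fails for a damped oscillator at certain input points.
We prove that minimality is equivalent to an explicit rank condition. This
condition holds for almost every set of input points under the original
hypothesis. It holds for every set of input points if the differential operator
has a P\'olya factorization and the process is stationary or starts at rest.
We also prove directly that the minimal systems are bases.
\end{abstract}

\section{Introduction}

Gaussian process (GP) regression with $n$ observations leads to a dense
$n\times n$ linear system. Kernel packets turn this into a banded system by a
change of basis. \citet{DTZ}, cited below as DTZ, construct KPs from the state
space (SS) model of a stochastic differential equation (SDE) of order $m$. Their
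Main Theorem says that the resulting system is minimal: no packet can be built
on fewer consecutive points, and each packet reaches both ends of its window.

Their argument factorizes the differential operator and proves that the state
covariance is invertible by an induction with Jacobi's formula. It then reverses
time, develops separate theories for the forward and backward equations, joins
them through a Green's function, and transfers the result to a general SS model.

In this work, we read both sets of KP equations from a single identity,
\[
 K(t,s)=h(t)^\top Q(t\wedge s)\,h(s),
\]
where $h$ lists the fundamental solutions and $Q$ is a strictly increasing matrix
function. Each step of the algorithm becomes the search for a linear relation
among $d+1$ vectors in $\Real^d$, and minimality becomes linear independence of
$d$ of these vectors.

The identity also shows that the theorem is false as printed, so we cannot prove
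it without qualification. For the kernel $K$, and for the vector of all $m$ state
coordinates, we prove it in every case in which it is true. Our contributions are
the following.
\begin{enumerate}
\item We prove the support, minimality and basis properties with no backward
model and no Green's function. We use no earlier result on KPs or splines.
\item We characterize the inputs at which the theorem holds. They have full
measure in general, and all inputs qualify for a class of processes containing
the half-integer Mat\'ern processes and the integrated Brownian motions.
\item We give three examples showing why the qualifications are needed.
\end{enumerate}

\subsection{Literature review}

KPs were introduced by \citet{CDT}, who treat Mat\'ern kernels through the
Paley--Wiener theorem. The general algorithm and theorem are due to DTZ, whose
argument uses the backward Markov model of \citet{LK}. We know of no other proof
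in that generality. For $m=1$, \citet[Appendix B]{ZTT} obtain three-point packets
from the classical product form of a Gauss--Markov covariance. Our starting
point is the matrix version of that form.

The tools we use are classical. The covariance formula is variation of constants
\citep{SS}. It expresses the semiseparable structure that \citet{AC} and
\citet{PCCKA} use for fast linear algebra. The strict increase of $Q$ is the
positivity of a controllability Gramian, and \eqref{eq:system} below is the
state--costate system of linear control \citep{Kalman}. Counting zeros along a
factorized operator goes back to \citet{Polya}; see also \citet{Coppel}. The same
count underlies Chebyshevian B-splines \citep{Karlin,Schumaker}, which are the
spline counterpart of central KPs, and the link between such splines and
covariance kernels appears in \citet{KW}. What we add is the reduction of the
theorem of DTZ to these tools, together with its exact range of validity.

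\section{Preliminaries}

\subsection{State space models}

Let $y$ be a centered GP on a bounded interval $I=(t_0,T)$, with kernel
$K(t,s)=\E[y(t)y(s)]$, that solves
\begin{equation}\label{eq:SDE}
 \CalL y:=y^{(m)}+c_{m-1}(t)y^{(m-1)}+\dots+c_0(t)y=W
\end{equation}
for a unit white noise $W$. As usual, the coefficients are real and locally
integrable, and the noise after any time $s$ is independent of the process up to
time $s$. The initial covariance is arbitrary. The hypothesis of DTZ is the
following.

\begin{condition}\label{cond:1}
The equation $\CalL h=0$ has a basis of bounded solutions $h_1,\dots,h_m$.
\end{condition}

We will not need the boundedness. An SS model is a rewriting of \eqref{eq:SDE} as
\begin{equation}\label{eq:SS}
 z'=F(t)z+e_mW,\qquad y=z_1,
\end{equation}
in coordinates $z=S(t)(y,y',\dots,y^{(m-1)})^\top$ with $S(t)$ invertible. Here
$e_j$ is the $j$th unit vector. The \emph{canonical} model has $S$ equal to the
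identity. Put
\[
 R_1(t,s)=\E[z(t)y(s)]\in\Real^m,
\]
with entries $R_{1,j}(t,s)$. Thus $R_{1,1}=K$, and
$R_{1,j}(t,s)=\partial_t^{j-1}K(t,s)$ in the canonical model. This is the
convention that DTZ specify for their algorithm in their Section 3.2.

For the conclusion at \emph{all} inputs we use a second condition.

\begin{condition}\label{cond:2}
(a) $\CalL=(\partial_t-\rho_m)\cdots(\partial_t-\rho_1)$ with real
$\rho_i\in C^{m-i}[t_0,T]$. (b) Either $z(t_0)=0$ or $y$ is stationary.
\end{condition}

Part (a) is the P\'olya factorization on which the proof of DTZ is built. They
treat it as a consequence of Condition~\ref{cond:1}, which it is not
(Section~\ref{sec:osc}). Under (a), the coordinates $z_1=y$,
$z_{i+1}=(\partial_t-\rho_i)z_i$ give the \emph{factored} model. Its matrix $F$
has $\rho_1,\dots,\rho_m$ on the diagonal, ones just above it, and zeros
elsewhere.

\subsection{Definition of kernel packets}

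A \emph{design} is a set of points $t_1<\dots<t_n$ in $I$ with $n\ge 2m+1$. We
write $t_{n+1}=T$. In the next definition, which restates those of DTZ, $G$ is
either the vector $R_1$ or one of its entries.

\begin{definition}\label{def:KP}
Let $\psi=\sum_{l=p}^q a_lG(\cdot,t_l)$ with $a\ne0$. We call $\psi$ a \emph{left
KP} on the window $[p,q]$ if it vanishes for $t\ge t_q$, a \emph{right KP} if it
vanishes for $t\le t_p$, and a \emph{central KP} if it does both. A KP is
\emph{irreducible} if
\begin{enumerate}
\item[(i)] there is no KP of the same type on $[p+1,q]$ or on $[p,q-1]$;
\item[(ii)] it is not identically zero on $(t_p,t_{p+1}]$, nor on $[t_{q-1},t_q)$.
\end{enumerate}
A \emph{KP system} consists of $m$ left, $n-2m$ central and $m$ right KPs, in this
order, the $i$th having its window inside $[i-m,i+m]$. It is \emph{minimal} if
all its members are irreducible.
\end{definition}

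\section{Kernel Packets for State Space Models}

We first write an arbitrary combination of covariance functions in closed form.
We then state the algorithm and the theorem.

\subsection{Kernel packets from one covariance formula}

Let $U(t)$ be the matrix whose $i$th column is the state vector of $h_i$. It is
invertible, it solves $U'=FU$, and its first row is $h^\top=(h_1,\dots,h_m)$. By
\eqref{eq:SS}, the process $M=U^{-1}z$ satisfies $M'=gW$ with $g=U^{-1}e_m$. So
$M$ has independent increments, and its covariance matrix $Q(t)$ satisfies
$Q'=gg^\top$. Since $z=UM$ and $y=h^\top M$,
\begin{equation}\label{eq:cov}
 R_1(t,s)=U(t)\,Q(t\wedge s)\,h(s),\qquad t\wedge s=\min(t,s).
\end{equation}
Define $k(t)=Q(t)h(t)$. A change of SS model multiplies $z$ and $U$ on the left by
the same matrix, so $Q$, $h$ and $k$ do not depend on the model.

For $a\in\Real^n$, let $\Bphi_a=\sum_l a_lR_1(\cdot,t_l)$, with entries
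$\phi_a^{(j)}$. For $0\le\nu\le n$ and $t\in[t_\nu,t_{\nu+1}]\cap I$, formula
\eqref{eq:cov} gives
\begin{equation}\label{eq:gap}
 \Bphi_a(t)=U(t)\bigl(\alpha_\nu+Q(t)\beta_\nu\bigr),\qquad
 \alpha_\nu=\sum_{l\le\nu}a_lk(t_l),\quad \beta_\nu=\sum_{l>\nu}a_lh(t_l).
\end{equation}
We therefore study $x=U(\alpha+Q\beta)$ for fixed $\alpha,\beta\in\Real^m$. Its
first entry is $x_1=\alpha^\top h+\beta^\top k$. With $\lambda=U^{-\top}\beta$, we
have $g^\top\beta=\lambda_m$, and differentiation gives
\begin{equation}\label{eq:system}
 x'=Fx+e_m\lambda_m,\qquad \lambda'=-F^\top\lambda .
\end{equation}

\begin{lemma}\label{lem:Q}
(a) For $s<t$ in $I$, the matrix $Q(t)-Q(s)$ is positive definite. In particular,
$Q(t)$ is invertible. (b) If $(\alpha,\beta)\ne0$, then
$\alpha^\top h+\beta^\top k$ has at most countably many zeros.
\end{lemma}

\begin{proof}
We may use the canonical model.

(a) We have $\beta^\top(Q(t)-Q(s))\beta=\int_s^t\lambda_m^2$. If this is zero, then
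$\lambda_m=0$ on $[s,t]$. The equations
$\lambda_{j-1}=c_{j-1}\lambda_m-\lambda_j'$, for $j=m,\dots,2$, then give
$\lambda=0$ there. Hence $\beta=0$.

(b) By \eqref{eq:system}, $x=(x_1,x_1',\dots,x_1^{(m-1)})^\top$. If the zeros of
$x_1$ accumulate at $t\in I$, Rolle's theorem gives $x(t)=0$, that is,
$\alpha+Q(t)\beta=0$. By (a), two such points would force $\beta=0$ and then
$\alpha=0$. So the zero set has at most one accumulation point in $I$, and it is
at most countable.
\end{proof}

Call a coordinate $j$ \emph{faithful} if $x_j$ vanishes on an interval only when
$\alpha=\beta=0$. By Lemma~\ref{lem:Q}(b), the coordinate $j=1$ is always faithful.
The other coordinates are discussed in Section~\ref{sec:coord}.

\begin{theorem}\label{thm:support}
Let $a$ be supported in $[p,q]$, and let $j$ be faithful. Then
\begin{align*}
 \Bphi_a(t_q)=0&\iff \textstyle\sum_l a_lk(t_l)=0
 \iff \Bphi_a=0\text{ on }[t_q,T)\iff \phi_a^{(j)}=0\text{ on }[t_q,T),\\
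 \Bphi_a(t_p)=0&\iff \textstyle\sum_l a_lh(t_l)=0
 \iff \Bphi_a=0\text{ on }(t_0,t_p]\iff \phi_a^{(j)}=0\text{ on }(t_0,t_p].
\end{align*}
\end{theorem}

\begin{proof}
By \eqref{eq:gap}, $\Bphi_a$ equals $U\sum_l a_lk(t_l)$ on $[t_q,T)$ and
$UQ\sum_l a_lh(t_l)$ on $(t_0,t_p]$. Both $U$ and $UQ$ are invertible at every
point, so the first three statements in each line are equivalent. The third
implies the fourth, and the fourth implies the second by faithfulness.
\end{proof}

\subsection{Algorithm and main theorem}

\begin{algo}[DTZ]\label{alg}
For $i=1,\dots,n$, choose $a\neq0$, supported in the window $[p,q]$ given below,
that solves the listed equations. Let $a$ be the $i$th row of the matrix $\BA$,
and return $\Bphi_i=\Bphi_a$, with entries $\phi_i^{(1)},\dots,\phi_i^{(m)}$.
\[
\begin{array}{llll|cc}
 \text{type}&\text{index}&[p,q]&\text{equations}&w&d\\ \hline
 \text{left}&i\le m&[i,\,i+m]&\Bphi_a(t_q)=0&k&m\\
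 \text{central}&m<i\le n-m&[i-m,\,i+m]&\Bphi_a(t_p)=\Bphi_a(t_q)=0&(h,k)&2m\\
 \text{right}&i>n-m&[i-m,\,i]&\Bphi_a(t_p)=0&h&m
\end{array}
\]
\end{algo}

The last two columns are for the analysis. They attach to each window the $d+1$
vectors $w(t_p),\dots,w(t_q)$ in $\Real^d$. We call the design \emph{regular} if,
in every window, the first $d$ of these vectors are linearly independent, and so
are the last $d$.

\begin{theorem}[Main Theorem]\label{thm:main}
Assume Condition~\ref{cond:1}, and fix any SS model. Then Algorithm~\ref{alg} has
an output for every design, and every output has the following properties.
\begin{enumerate}
\item For every $j$, $\{\phi_i^{(j)}\}_{i=1}^n$ is a KP system.
\item The system $\{\Bphi_i\}_{i=1}^n$ is minimal if and only if the design is
regular. The same holds for the scalar system $\{\phi_i^{(j)}\}_{i=1}^n$, for $j=1$
and for every other faithful $j$.
\item For a regular design, the rows of $\BA$ are unique up to scaling, and $\BA$
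is invertible.
\end{enumerate}
Lebesgue-almost every design is regular. Under Condition~\ref{cond:2}, every
design is regular.
\end{theorem}

\begin{remark}
The properties used in regression follow. By part 1, at most $2m$ of the values
$\phi_1^{(j)}(t),\dots,\phi_n^{(j)}(t)$ are nonzero, and the matrix
$[\phi_i^{(j)}(t_l)]$ has bandwidth at most $m-1$. For a regular design, part 3
shows that the $\phi_i^{(j)}$ have the same span as the $R_{1,j}(\cdot,t_l)$, for
every $j$. They are a basis of it when $j$ is faithful, because
$\phi_a^{(j)}\equiv0$ gives $a_lh(t_l)=\beta_{l-1}-\beta_l=0$ in \eqref{eq:gap}, and
so $a=0$. The case $j=1$ shows that the variables $y(t_l)$ are linearly
independent. Hence $[\phi_i^{(1)}(t_l)]=\BA\,[K(t_i,t_l)]$ is invertible.
\end{remark}

The proof of Theorem~\ref{thm:main} is in Appendix~\ref{app}.

\section{Sharpness of the Main Theorem}

The following examples explain the differences between Theorem~\ref{thm:main} and
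the statement of DTZ. They are not used in the proof.

\subsection{Oscillating kernels}\label{sec:osc}

Condition~\ref{cond:1} does not give minimality for every design. Take the
stationary solution of $y''+2y'+2y=W$ on $(0,9)$, for which
\[
 h(t)=e^{-t}(\cos t,\ \sin t)^\top,\qquad
 K(t,s)=\tfrac18e^{-|t-s|}\bigl(\cos|t-s|+\sin|t-s|\bigr).
\]
Condition~\ref{cond:1} holds. Take the design $(1,2,3,4,4+\pi,5+\pi)$. Then
$h(t_4)+e^\pi h(t_5)=0$, while neither $h(t_3)$ nor $h(t_6)$ is parallel to
$h(t_4)$. The right windows are $[3,5]$ and $[4,6]$. By
Theorem~\ref{thm:support}, both $\phi_5^{(1)}$ and $\phi_6^{(1)}$ must be multiples
of the two-point KP
\[
 K(\cdot,4)+e^{\pi}K(\cdot,4+\pi),
\]
whose vanishing for $t\le4$ can also be read from the formula for $K$. So no
output of the algorithm is minimal, and $\BA$ is always singular.

Two steps in the argument of DTZ fail here. It takes the leading Wronskians to be
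free of zeros, although every solution of $\CalL h=0$ has a zero in $(0,9)$. It
also passes from linear independence of functions to full rank of their values at
prescribed points.

\subsection{Initial conditions}

The factorization alone is not enough. Let $\CalL=\partial_t^2$ and $t_0=0$, and let
$y(0)=-y'(0)$ have variance $8/7$. With $h(t)=(1,t)^\top$ and $g(t)=(-t,1)^\top$,
\[
 k(t)=\frac87(1-t)\begin{pmatrix}1\\-1\end{pmatrix}
      +\begin{pmatrix}-t^3/6\\ t^2/2\end{pmatrix},\qquad
 k(\tfrac12)=\frac{5}{336}\begin{pmatrix}37\\-30\end{pmatrix},\qquad
 k(4)=-\frac{8}{21}\begin{pmatrix}37\\-30\end{pmatrix}.
\]
So no design with $t_2=1/2$ and $t_3=4$ is regular. By Lemma~\ref{lem:rolle}, only
the $m$ left KPs can be affected in this way. Under Condition~\ref{cond:2}(a), the
central and right KPs are irreducible for every initial covariance.

\subsection{Single coordinates of the state}\label{sec:coord}

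DTZ derive irreducibility from the equations for all $m$ coordinates together,
which corresponds to the system $\{\Bphi_i\}$. One may also ask for irreducibility
of a coordinate $j\ge2$ on its own.

In the canonical model with constant coefficients and $c_0\ne0$, which includes the
Mat\'ern case, every coordinate is faithful, so Theorem~\ref{thm:main} applies.
Indeed, \eqref{eq:system} then has a constant invertible matrix. Thus $x_1$ is a
combination of terms $t^re^{\mu t}$ with $\mu\ne0$, and $x_j=x_1^{(j-1)}$ vanishes
on an interval only if $x_1\equiv0$.

In contrast, suppose that $e_j^\top U\gamma\equiv0$ for some $\gamma\ne0$. On any
$m$ points there is an $a\ne0$ with $\sum_l a_lk(t_l)\in\Real\gamma$, and
$\phi_a^{(j)}$ is then a left KP by \eqref{eq:gap}. So the $j$th scalar system is
not minimal for any design. This happens for all $j\ge2$ in the canonical model
with $c_0\equiv0$ (take $\gamma^\top h=1$), and in every factored model (take
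$\gamma^\top h=\exp\int\rho_1$). The scalar question is thus settled for all
factored models and all canonical models with constant coefficients. We give no
scalar criterion for unfaithful coordinates of other models.

\section{Conclusion}

The forward and backward KP equations are the two halves of the covariance formula
\eqref{eq:cov}. This reduces minimality to linear independence of the values of
$h$ and $k$ at consecutive inputs. The criterion can be tested during the
computation: for each window, the coefficient matrix of Algorithm~\ref{alg} must
be nonsingular after deleting its first column, and also after deleting its last.
For oscillating kernels this test cannot be omitted.

\appendix
\section{Technical Details}\label{app}

\subsection{Counting zeros}

The following lemma is needed only for the last sentence of
Theorem~\ref{thm:main}.

\begin{lemma}\label{lem:rolle}
Under Condition~\ref{cond:2}(a), the values of $(h,k)$ at any $2m$ distinct points
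of $I$ are linearly independent, and so are the values of $h$ at any $m$ distinct
points. If Condition~\ref{cond:2}(b) also holds, so are the values of $k$ at any
$m$ distinct points.
\end{lemma}

\begin{proof}
Use the factored model. Put
$(f_1,\dots,f_{2m})=(x_1,\dots,x_m,\lambda_m,\dots,\lambda_1)$ and $f_{2m+1}=0$.
With positive integrating factors $u_i$, system \eqref{eq:system} reads
\[
 (u_if_i)'=\pm u_if_{i+1},\qquad i=1,\dots,2m .
\]
This has two consequences. First, by Rolle's theorem, $f_{i+1}$ has a zero strictly
between any two zeros of $f_i$. Second, if every $f_i$ has a zero, then
$f_{2m},\dots,f_1$ vanish identically in turn, and so $\alpha=\beta=0$.

A dependence among $d$ vectors in $\Real^d$ yields a nonzero vector orthogonal to
all of them. It therefore suffices to show that every $f_i$ has a zero in each of
the following cases, where $f_1=\alpha^\top h+\beta^\top k$.
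\begin{itemize}
\item For $(h,k)$: $f_1$ has $2m$ zeros. Then $f_i$ has at least $2m+1-i$ zeros.
\item For $h$: $\beta=0$ and $f_1$ has $m$ zeros. Then $f_i$ has at least $m+1-i$
zeros for $i\le m$, and $f_i\equiv0$ for $i>m$.
\item For $k$, when $z(t_0)=0$: $\alpha=0$ and $f_1$ has $m$ zeros in $I$. Since
$Q(t_0)=0$, each of $f_1,\dots,f_m$ has a further zero at $t_0$. Hence each of
$f_2,\dots,f_{m+1}$ has $m$ zeros in $I$, and $f_{m+i}$ has at least $m+1-i$ zeros.
\end{itemize}

It remains to treat $k$ for stationary $y$. Then $K$ is invariant under the
reflection $\bar t=t_0+T-t$ of both arguments. Suppose that
$\sum_{l=1}^ma_lk(s_l)=0$. By Theorem~\ref{thm:support}, $\sum_l a_lK(\cdot,s_l)$
vanishes to the right of all the $s_l$. So $\sum_l a_lK(\cdot,\bar s_l)$ vanishes to
the left of all the $\bar s_l$, and the same theorem gives
$\sum_l a_lh(\bar s_l)=0$. By the result for $h$, $a=0$.
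\end{proof}

\subsection{Proof of the Main Theorem}

\emph{Support.} By Theorem~\ref{thm:support}, the equations for each window are
equivalent to
\begin{equation}\label{eq:relation}
 \sum_{l=p}^q a_lw(t_l)=0 .
\end{equation}
These are $d$ equations in $d+1$ unknowns, so a nonzero solution exists. By the
same theorem, all entries of $\Bphi_a$ vanish where required. This proves part 1.

\medskip\noindent
\emph{Minimality.} Consider the vector system or a faithful coordinate. By
Theorem~\ref{thm:support}, a KP of the given type on $[p,q-1]$ is the same thing as
a nontrivial relation among the first $d$ vectors in \eqref{eq:relation}. Likewise,
a KP on $[p+1,q]$ is a nontrivial relation among the last $d$. So
Definition~\ref{def:KP}(i) holds in all windows exactly when the design is regular.

In that case, the solution of \eqref{eq:relation} is unique up to scaling, and
$a_p\ne0\ne a_q$. The vectors $h(t)$ and $k(t)$ are never zero, since $U(t)$ and
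$Q(t)$ are invertible. So in \eqref{eq:gap} we have $\alpha_p=a_pk(t_p)\ne0$ on the
first interval of the window, and $\beta_{q-1}=a_qh(t_q)\ne0$ on the last. No
faithful coordinate can then vanish identically on either interval. This applies
to $j=1$ and hence to the vector, which gives Definition~\ref{def:KP}(ii) and
proves part 2.

\medskip\noindent
\emph{Invertibility.} Let the design be regular, and suppose that the rows $\BA_i$
satisfy $\sum_i\gamma_i\BA_i=0$. Put
\[
 b=\sum_{i\le n-m}\gamma_i\BA_i=-\sum_{i>n-m}\gamma_i\BA_i .
\]
The first expression gives $\sum_l b_lk(t_l)=0$. The second gives
$\sum_l b_lh(t_l)=0$ and shows that $b$ is supported on the last $2m$ indices.
Regularity in the last central window forces $b=0$. Within each of the two sums,
the rows have their last nonzero entries at distinct positions $q$, so they are
linearly independent. Hence all $\gamma_i$ are zero. This proves part 3.

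\medskip\noindent
\emph{Regular designs.} Fix one of the three choices of $w$, and points
$s_1,\dots,s_r$ with $0\le r<d$. Choose $v\ne0$ orthogonal to
$w(s_1),\dots,w(s_r)$. If $w(s)$ lies in their span, then $v^\top w(s)=0$. By
Lemma~\ref{lem:Q}(b), this happens for at most countably many $s$. By induction on
$r$ and Fubini's theorem, $w(s_1),\dots,w(s_d)$ are linearly independent for almost
every $(s_1,\dots,s_d)$. Regularity consists of finitely many such requirements, so
almost every design is regular. Under Condition~\ref{cond:2}, every design is
regular by Lemma~\ref{lem:rolle}. \qed

\begin{thebibliography}{99}

\bibitem[Andersen and Chen(2020)]{AC}
M.~S. Andersen and T.~Chen. Smoothing splines and rank structured matrices:
revisiting the spline kernel. \emph{SIAM J. Matrix Anal. Appl.}, 41(2):389--412,
2020.

\bibitem[Chen et~al.(2022)]{CDT}
H.~Chen, L.~Ding, and R.~Tuo. Kernel packet: an exact and scalable algorithm for
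Gaussian process regression with Mat\'ern correlations. \emph{J. Mach. Learn.
Res.}, 23, 2022. arXiv:2203.03116.

\bibitem[Coppel(1971)]{Coppel}
W.~A. Coppel. \emph{Disconjugacy}. Lecture Notes in Mathematics 220. Springer, 1971.

\bibitem[Ding et~al.(2024)]{DTZ}
L.~Ding, R.~Tuo, and L.~Zou. Beyond state space representation: a general theory
for kernel packets. arXiv:2402.04022, 2024.

\bibitem[Kalman(1960)]{Kalman}
R.~E. Kalman. Contributions to the theory of optimal control. \emph{Bol. Soc. Mat.
Mexicana}, 5:102--119, 1960.

\bibitem[Karlin(1968)]{Karlin}
S.~Karlin. \emph{Total Positivity}, Vol.~I. Stanford University Press, 1968.

\bibitem[Kimeldorf and Wahba(1971)]{KW}
G.~Kimeldorf and G.~Wahba. Some results on Tchebycheffian spline functions.
\emph{J. Math. Anal. Appl.}, 33:82--95, 1971.

\bibitem[Ljung and Kailath(1976)]{LK}
L.~Ljung and T.~Kailath. Backwards Markovian models for second-order stochastic
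processes. \emph{IEEE Trans. Inform. Theory}, 22(4):488--491, 1976.

\bibitem[Paltorp et~al.(2026)]{PCCKA}
M.~Paltorp, L.~Caglio, T.~Chen, E.~Katsanos, and M.~S. Andersen. On the
sequentially semiseparable structure of SDE-induced kernels and efficient
algorithms for kernel-based estimation problems. arXiv:2610.05856, 2026.

\bibitem[P\'olya(1922)]{Polya}
G.~P\'olya. On the mean-value theorem corresponding to a given linear homogeneous
differential equation. \emph{Trans. Amer. Math. Soc.}, 24(4):312--324, 1922.

\bibitem[S\"arkk\"a and Solin(2019)]{SS}
S.~S\"arkk\"a and A.~Solin. \emph{Applied Stochastic Differential Equations}.
Cambridge University Press, 2019.

\bibitem[Schumaker(1981)]{Schumaker}
L.~L. Schumaker. \emph{Spline Functions: Basic Theory}. Wiley, 1981.

\bibitem[Zhao et~al.(2026)]{ZTT}
W.~Zhao, R.~Tuo, and C.~Tian. SIKA-GP: accelerating Gaussian process inference with
sparse inducing kernel approximations for Bayesian deep learning.
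arXiv:2605.26509, 2026.

\end{thebibliography}
\end{document}
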